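# Growing ReLU Networks Can Fail to Learn Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maennel, Bousquet and Gelly [2018] model Gradient Descent from small initialization by a ReLU network that grows one infinitesimal neuron at a time. They ask whether this procedure approximates smooth functions, as linear interpolation does. They also guess that it stops after $O(K)$ steps on $K$ training points.

We show that smoothness of the target is not enough. Let the target be a sine wave in one of four coordinates. For every large $K$ there is an input distribution on which the procedure, with high probability, fits the noiseless sample exactly and is wrong by an arbitrarily large amount on 5% of new inputs. The same happens for a smooth bump function under the uniform distribution on a suitable smooth domain. There is also one fixed distribution for which the test error tends to infinity almost surely. Nearest neighbors and minimum norm ReLU interpolation learn these targets under every input distribution on the cube.

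We also show that the worst-case number of steps is finite, but at least exponential in $K$ already for inputs in the plane.

## 1 Introduction

A common explanation for the generalization of large networks is that Gradient Descent (GD) prefers simple functions. Maennel et al. [2018] gave this idea a concrete form. With small initial weights the neurons first align with finitely many "extremal" directions, and then become relevant one after the other.

In the strict limit of small initialization, too few directions may survive to fit the data. They therefore proposed a second model, the *growing network*: add an infinitesimal neuron in an extremal direction, run GD on all weights until convergence, and repeat. They raised three questions about it.

i) Does it approximate smooth functions from random samples? This would explain generalization without regularization or early stopping.

ii) Does it keep the norm $\sum_i |w_i'|\,|\vec w_i|$ small? This was their reason to hope for i).

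iii) Is the number of steps bounded in terms of the dimension and the sample size $K$, perhaps by $O(K)$?

We show that i) fails unless the input distribution is restricted as well, and that ii) fails by an unbounded factor. In our examples only one extremal direction is available at each step, so neither the greedy choice nor an ensemble helps. For iii) we prove that a bound exists and that it is at least exponential.

The failure in i) comes from the preference for few neurons. The procedure exhausts the neurons it has before it takes another one, even when this requires enormous weights. Our input distributions are built to exploit this. For a fixed distribution with density bounded above and below on a convex domain, we do not settle convergence in probability. For the uniform distribution on a cube we only show that the expected error can be infinite.

**Related work:** The alignment phase was made rigorous by Boursier and Flammarion [2025a], among others. Whole trajectories are understood for special data, such as orthogonal inputs (Boursier et al. [2022], Town et al. [2026]). Greedy descriptions of GD also appear in Li et al. [2021], Pesme and Flammarion [2023] and Kunin et al. [2025]. Boursier and Flammarion [2025b] show that alignment can help generalization under a linear data model.

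Holzmüller and Steinwart [2022] prove that GD can be inconsistent, and Boursier and Flammarion [2025a] prove convergence to a spurious stationary point. In both cases the network fails to fit the data. Joshi et al. [2024] obtain large test errors for minimum norm interpolation of noisy labels. Razin and Cohen [2020] and Chistikov et al. [2023] show that a preference for low rank can differ from a preference for small norm. In our examples there is no noise, the training error is zero, and this difference destroys generalization.

We borrow three standard devices. Hiding random choices in unsampled points is the usual "no free lunch" argument (Devroye [1982]). Placing points on parabolas in complementary subspaces is a classical way to build polytopes with many faces. The doubling recursion for iii) is in the tradition of Klee and Minty [1972]; see De Loera et al. [2018] for an exponential lower bound for a related active set method.

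## 2 General set up

Inputs are $x\in\mathbb R^D$. We write $\vec x=(x,1)\in\mathbb R^d$ with $d=D+1$, and $x^{(1)}$ for the first coordinate of $x$. With $\rho(t)=\max(0,t)$, the network, the residuals and the loss are

$$f(x)=\sum_i w_i'\,\rho(\langle \vec w_i,\vec x\rangle),\qquad r_k=y_k-f(x_k),\qquad L=\frac1{2K}\sum_{k=1}^K r_k^2 .$$

We write $\langle\cdot,\cdot\rangle_K$ and $\|\cdot\|_K$ for the scalar product and norm given by averaging over the sample.

"Continuous Gradient Descent" means any absolutely continuous solution $\theta=(\vec w_i,w_i')_i$ of

$$\dot w_i'=\langle \vec w_i,\vec d_i\rangle,\qquad \dot{\vec w}_i=w_i'\,\vec d_i,\qquad \vec d_i=\frac1K\sum_k\chi_{ik}\,r_k\,\vec x_k . \tag{1}$$

Here $\chi_{ik}=1$ if $\langle \vec w_i,\vec x_k\rangle>0$, $\chi_{ik}=0$ if it is negative, and $\chi_{ik}\in[0,1]$ otherwise. This includes motion along the boundary of a sector. Solutions exist for all time by the standard theory of differential inclusions. We do not assume that they are unique.

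The derivative of $\langle\vec w_i,\vec x_k\rangle$ vanishes almost everywhere on its zero set, so the chain rule gives

$$\dot L=-|\dot\theta|^2\quad\text{for almost all }t. \tag{2}$$

The quantities $w_i'^2-|\vec w_i|^2$ are conserved, and they are zero for all our neurons. Hence $|\dot{\vec w}_i|\le C|\vec w_i|$. A zero neuron stays zero, and a nonzero neuron keeps the sign of $w_i'$.

## 3 First observations

### 3.1 One neuron can be forced to be steep

Sample $\sin(\pi x^{(1)})$ at the three points $(-2,0)$, $(2,0)$ and $(\frac12,-\eta)$. The labels are $0,0,1$. A few neurons that depend only on $x^{(1)}$ fit them with moderate weights.

The growing network never gets a second neuron. The third point is a vertex of the convex hull, so one neuron can cut it off, and GD finds this solution. Its slope is at least $1/\eta$. We will call the two outer points a *frame* and the third point *marked*.

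### 3.2 From one steep neuron to a large test error

A network with few neurons has small VC dimension. To fail on a constant fraction of inputs we must therefore control a number of steps that is nearly linear in $K$. We use many marked points with rapidly decreasing labels, so that they are fitted one at a time.

Beyond each marked point we place a *probe*, a possible input with label zero. If the probe is in the sample, the neuron can tilt to avoid it. There are two possible positions for the probe, and no tilt avoids both. If the probe is not in the sample, the network has no information about its position, and hits it at least half of the time.

## 4 Main results

### 4.1 Definitions

**Definition** Extremal vectors
For a network with residuals $r_k$, define on the unit sphere $\mathbb S\subset\mathbb R^d$
$$G(\vec u):=\frac1K\sum_k r_k\,\rho(\langle\vec u,\vec x_k\rangle).$$
We call $\vec u$ *extremal* if it is a strict local maximum or minimum of $G$ and $G(\vec u)\neq0$.

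**Definition** Steps and runs
A *step* picks an extremal $\vec u$ and adds the neuron $\vec w=\lambda\vec u$, $w'=\lambda\,\mathrm{sign}\,G(\vec u)$, with $\lambda>0$ small enough that this lowers the loss. It then follows (1) to its limit. A *run* is a sequence of steps starting from the empty network. It is *complete* if it ends with $G\equiv0$.

We may keep $\lambda$ finite, or send it to $0$ along a subsequence, either after each step or at the end. The results hold in all these cases. The last case gives the functions $\tilde f_\Sigma$ of Maennel et al.

**Definition** Growing rules
A *growing rule* is a measurable map from samples to functions $f_K$. Whenever the sample has a complete run, the rule must return the output of such a run, or an average of such outputs. This covers the greedy choice, every other choice of extremal vectors, and ensembles.

**Definition** $f^*$
Let $X=[-3,3]^D$. Fix a smooth $\psi:\mathbb R\to\mathbb R$ that is positive on $(0,1)$ and zero at $-2,-1,0,2$, for example $\psi(t)=\sin(\pi t)$. We call $\psi$ a *bump function* if it vanishes outside $(0,1)$. The target is $f^*(x):=\psi(x^{(1)})$. The inputs $x_k$ are drawn independently from a distribution $\mathcal D_X$ on $X$, and $y_k=f^*(x_k)$.

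### 4.2 Theorems

The main result is that no sample size suffices for all input distributions, even for this single target.

**Theorem 1**:
Fix a growing rule and $\epsilon>0$. For every large enough $K$ and every $R>0$ there is a distribution $\mathcal D_X$ with the following property. With probability at least $1-\epsilon$, the network reaches zero training error in at most $K$ steps, and
$$\mathcal D_X\{x:\ |f_K(x)-f^*(x)|\ge R\}\ \ge\ \tfrac1{20}.$$
One can take

- (a) $D=4$ and $\mathcal D_X$ with finite support, or
- (b) if $\psi$ is a bump function, $D=8$ and $\mathcal D_X$ uniform on a connected open set with smooth boundary.

The bad inputs have label zero, so clipping the output to the range of $f^*$ does not remove the failure. The distribution in Theorem 1 depends on $K$. The next one does not.

**Theorem 2**:
Let $D=4$, and fix a growing rule and any sequence $R_K>0$. There is a distribution $\mathcal D_X$ such that almost surely, for all large $K$, the network has zero training error and
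$$\int|f_K-f^*|\,d\mathcal D_X\ \ge\ R_K .$$

For the uniform distribution on the cube we get a weaker statement, which is caused by rare samples.

**Theorem 3**:
Let $D\ge2$, let $\psi$ be a bump function and let $\mathcal D_X$ be uniform on $X$. For every growing rule and every $K>D$, we have $\mathbb E\int|f_K-f^*|\,d\mathcal D_X=\infty$.

The last theorem concerns arbitrary training data.

**Theorem 4**:
No run on $K$ training points has more than $(2K+1)^{dK}$ steps. For $D\ge2$ and $K\ge13$ there are $K$ training points that have a run of at least $2^{\lfloor K/13\rfloor}$ steps.

So the bound $F_d(K)$ conjectured by Maennel et al. exists, but it is not $O(K)$. Their conjecture allows any choice of extremal vectors, and our lower bound uses this freedom. It does not apply to the greedy choice.

The proofs are in the appendices 7 and 8.

## 5 Relation to Learning Theory

The usual impossibility arguments make the target oscillate faster as $K$ grows, and they apply to every algorithm. Here the target is fixed, and other algorithms learn it under every $\mathcal D_X$ on $X$.

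- The nearest neighbor rule has expected $L^1$ error $O(K^{-1/(D+1)})$ on Lipschitz targets (Shalev-Shwartz and Ben-David [2014], chapter 19).
- Linear interpolation in the variable $x^{(1)}$ fits the sample by a network with $\sum_i|w_i'|\,|\vec w_i|\le B$, where $B$ depends only on $\psi$. Such networks have Rademacher complexity $O(B/\sqrt K)$ (Neyshabur et al. [2015], Bach [2017]). So the interpolating network of minimum norm has expected $L^1$ error $O(K^{-1/2})$.

The growing network in Theorem 1 takes values of at least $R$, so its norm is at least $R/\max_X|\vec x|$. It thus exceeds the minimum norm by an arbitrarily large factor.

Two features of the examples limit their scope. Most nonzero labels are extremely small, so the absence of early stopping is essential. Also, the large errors occur just outside the convex hull of the sample, where linear interpolation on a triangulation is not defined. In Theorem 1 this region contains a constant fraction of the test points.

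## 6 Conclusions

Growing a ReLU network by Gradient Descent does not give a guarantee that depends only on the smoothness of the target. It can fit noiseless samples of a sine wave and become worse as the sample grows. Any positive theorem needs an assumption on the inputs or a change in the procedure.

It remains open whether the error tends to zero in probability for a density bounded above and below on a convex domain. One-dimensional inputs and the number of greedy steps also remain open.

## 7 Appendix A: Proof of theorems 1, 2 and 3

### 7.1 Samples on which every step is forced

Let $\Lambda\ge1$ be a bound for $|\vec x|$ on $X$. Let $\omega(x)$ be the fraction of the sample located at $x$. Sums over $x$ run over distinct sample points, and we average the $\chi_{ik}$ of repeated points.

Suppose that the sample points with nonzero label are $a_1,\dots,a_N$, with labels $Y_1,\dots,Y_N>0$. We call them *marked*. Suppose there are numbers $\gamma_j,\omega_j\in(0,1]$ and sets $Z_j$ of unmarked sample points such that:

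- (C1) $\langle\vec a_i,\vec a_j\rangle>0$ for all $i,j$.
- (C2) Some $\vec n_j$ with $|\vec n_j|\le1$ has $\langle\vec n_j,\vec a_j\rangle\ge\gamma_j$, and $\langle\vec n_j,\vec x\rangle\le0$ at all other sample points.
- (C3) If $\ell$ is affine, $\ell\le0$ on $Z_j$ and $\ell(a_j)\ge0$, then $\ell(a_i)+\ell(a_j)\le0$ for all $i\ne j$.
- (C4) $\omega(x)\ge\omega_j$ for $x\in Z_j\cup\{a_j\}$.
- (C5) $Y_{j+1}\le\omega_j\gamma_jY_j/(400\Lambda^2)$.

Write $\ell_i(x):=w_i'\langle\vec w_i,\vec x\rangle$. If all $w_i'>0$, then $f=\sum_i\rho(\ell_i)$.

**Lemma 1:**
Assume (C1)–(C5). In each step $s=1,\dots,N$ there is exactly one extremal vector. Every solution of (1) in that step converges, and the limits stay bounded as $\lambda\to0$. After step $s$:

$(I_s)$ There are $s$ neurons. Neuron $j$ has $w_j'>0$ and $\ell_j(a_j)=Y_j$, and $\ell_j\le0$ at all other sample points.

In particular, the run is complete after $N$ steps.

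*Proof.* Assume $(I_{s-1})$, and let $f^0,r^0$ be the current function and residual. Put $Y:=Y_s$ and $Y':=Y_{s+1}$, with $Y_{N+1}:=0$. Put $L_s:=\frac12\sum_{j>s}\omega(a_j)Y_j^2$. The current loss is $L_{s-1}\le Y^2/2$. The constants $c,C>0$ below depend on the sample and on a bound for the current weights, but not on $\lambda$.

*The choice is forced.* We have $G(\vec u)=\sum_{j\ge s}\omega(a_j)Y_j\rho(\langle\vec u,\vec a_j\rangle)\ge0$. Suppose $G(\vec u)>0$. Let $\vec v$ be the sum of $\omega(a_j)Y_j\vec a_j$ over the $j\ge s$ with $\langle\vec u,\vec a_j\rangle>0$. Then $G\ge\langle\cdot,\vec v\rangle$, and by (C1) equality holds in the directions $\vec u-t\vec v$ for small $t\ge0$.

So $G$ increases when $\vec u$ turns towards $\vec v$ and decreases when it turns away, unless $\vec u=\vec v/|\vec v|$. In that case (C1) shows that all $j\ge s$ contribute to $\vec v$. Hence the global maximum is the only extremal vector.

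The new neuron has $w_s'>0$, and $z:=\ell_s(a_s)$ starts positive. Throughout the step, $f\ge0$ and $L\le L_{s-1}$.

*The old neurons keep their points.* Since $\ell_i\le f$, applying (C3) to $\ell_i-Y_j/10$ gives:

$$\text{if } f\le Y_j/10 \text{ on } Z_j \text{ and } \ell_i(a_j)>Y_j/5,\text{ then } \ell_i<0 \text{ at all other marked points.} \tag{3}$$

For $j<s$, the loss bound and (C4), (C5) give $|r|\le Y/\sqrt{\omega_j}\le Y_j/10$ on $Z_j\cup\{a_j\}$ at all times.

Let $[0,T)$ be the maximal interval on which $z>0$ and $\ell_j(a_j)>Y_j/2$ for all $j<s$. On this interval, (3) shows that each old neuron is negative at all marked points except its own. It also shows $\ell_s(a_j)\le Y_j/5$ for $j<s$, since otherwise $z<0$. Therefore $\ell_j(a_j)\ge0.7\,Y_j$.

*The new neuron grows.* Put $\Delta:=\|f-f^0\|_K$. On $[0,T)$ we have $f(a_s)=z$, so $L\le L_{s-1}$ gives
$$\tfrac12\Delta^2\le\langle r^0,f-f^0\rangle_K\le\omega(a_s)Yz+Y'\Delta .$$
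Hence $\Delta\le2Y'+\sqrt{2\omega(a_s)Yz}$. If $z\le z_0:=\omega_sY/(128\Lambda^4)$, then (C5) gives $\Delta\le\omega(a_s)Y/(4\Lambda^2)$.

By (1),
$$\dot z=\langle\vec w_s,\vec d_s\rangle\langle\vec w_s,\vec a_s\rangle+|\vec w_s|^2\langle\vec d_s,\vec a_s\rangle .$$
Split the residual in $\vec d_s$ as $r^0-(f-f^0)$. By (C1) the first part contributes at least $|\vec w_s|^2\omega(a_s)Y$. The second part contributes at most $2\Lambda^2\Delta|\vec w_s|^2$ in absolute value. So
$$\dot z\ \ge\ \tfrac12\omega_sY|\vec w_s|^2\ \ge\ cz\qquad\text{whenever } z\le z_0 . \tag{4}$$
Thus $z\ge\min(z(0),z_0)$, and $T=\infty$. Moreover, $z\ge z_0$ holds at some first time $t_0$ and at all later times.

We next bound the motion before $t_0$. There (4) gives $\frac{d}{dt}|\vec w_s|^2\le C|\vec w_s|^2\le C\dot z$, and initially $|\vec w_s|^2\le Cz$. So $|\vec w_s(t)|^2\le Cz(t)\le Ce^{-c(t_0-t)}$. Only the new neuron can be active where $r^0\ne0$, so by (2)
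$$\int_0^t|\dot\theta|^2\le L_{s-1}-L(t)\le\langle r^0,f-f^0\rangle_K\le Ce^{-c(t_0-t)} .$$
Cauchy–Schwarz on intervals of length one now gives $|\theta(t_0)|\le C$.

*The loss drops.* For $i\le s$ put
$$P_i:=\omega(a_i)\rho(r(a_i)),\qquad E_i:=\sum_{x\ne a_i}\omega(x)\chi_i(x)\rho(r(x)).$$
Take the scalar product of $\vec d_i$ with $\vec n_i$, and also look at the last coordinate of $\vec d_i$. Since $\chi_i(a_i)=1$, we get
$$\gamma_iP_i\le|\vec d_i|+\Lambda E_i,\qquad \sum_x\omega(x)\chi_i(x)|r(x)|\le|\vec d_i|+2(P_i+E_i). \tag{5}$$
Positive residuals occur only at marked points. Hence $E_i=0$ for $i<s$, and $E_s\le Y'+\sum_{i<s}P_i$.

Let $\varepsilon>0$. By (2) there is a time $t$, with $1\le t-t_0\le e^{1+L_{s-1}/\varepsilon}$, at which (1) holds and $(t-t_0)|\dot\theta|^2\le\varepsilon$. At this time $|\theta|\le C\sqrt{t-t_0}$, so
$$|\langle r,f\rangle_K|=\Big|\sum_i\langle\vec w_i,\dot{\vec w}_i\rangle\Big|\le C\sqrt\varepsilon .$$
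After $t_0$ we have $|\vec w_i|^2\ge\ell_i(a_i)/\Lambda\ge c$, so also $|\vec d_i|\le C\sqrt\varepsilon$. Using (5) and then (C5),
$$2L=\langle r,y\rangle_K-\langle r,f\rangle_K\le\frac{\Lambda YY'}{\gamma_s}+Y'^2+C\sqrt\varepsilon\le\frac{\omega_sY^2}{200}+C\sqrt\varepsilon .$$
Fix $\varepsilon$, independently of $\lambda$, so that the right hand side is at most $\omega_sY^2/100$.

*Convergence.* From this time on, $|r|\le Y/10$ on $Z_s\cup\{a_s\}$. By (3) the new neuron is negative at all marked points except $a_s$. So all $E_i$ vanish, and $f(a_j)=0$ for $j>s$. Every $x$ with $f(x)>0$ has $\chi_i(x)=1$ for some $i$, so (5) gives
$$L-L_s=\tfrac12\sum_{x:\,f(x)>0}\omega(x)r(x)^2\le C\sum_i|\vec d_i|^2\le-C\dot L .$$
Thus $L-L_s$ decays exponentially. By (2) and Cauchy–Schwarz the remaining path has length at most $C$. Its limit has loss $L_s$ and satisfies $(I_s)$. This property is preserved under limits $\lambda\to0$. $\square$

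### 7.2 Frames, marked points and probes

Let $m\in\{2,4\}$ and $D=2m$. Write $\mathbb R^D=\mathbb R^{m-1}\times\mathbb R^m\times\mathbb R$, and let $e$ be the last unit vector. In $\mathbb R^{m-1}$ take the affinely independent points $o_1=2e_1$, $o_2=-2e_1$, and $o_i=-2e_1+e_{i-1}$ for $i\ge3$. Define $m$ parabolas
$$F_i(q):=(o_i,\ q\,e_i,\ q^2),\qquad q\in[0,1].$$

For an affine function $\ell$ put $\varphi_i(q):=\ell(F_i(q))$ and $\mu:=\ell(x-e)-\ell(x)$. The $\varphi_i$ are polynomials of degree at most two, with the same coefficient $-\mu$ of $q^2$. Every such $m$-tuple comes from exactly one $\ell$.

A *site* is a vector $p\in[h,1-h]^m$ with a width $h>0$. We use finite or countable families of distinct sites. For any two sites $(p,h)$ and $(p',h')$ we require:

- for each $i$, either $p_i=p_i'$ or $|p_i-p_i'|\ge2\max(h,h')$;
- if $p_1=p_1'$, then $h=h'$.

Each site has parameters $\tau\in(0,1)$ and $0<\eta\le h^2/1000$. It also has a side $\sigma\in\{\pm1\}$, which depends only on $(p_1,p_2)$. Put $\alpha_1=\frac12+\frac\tau4$ and $\alpha_i=\frac{1-\alpha_1}{m-1}$ for $i\ge2$. All $\alpha_i$ are at least $\frac1{12}$. The frame, the marked point and the two positions of the probe are

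$$Z:=\{F_i(p_i),\ F_i(p_i\pm h):\ 1\le i\le m\},\qquad a:=\sum_i\alpha_iF_i(p_i)-\eta e,$$

$$b^{\pm}:=\bar b\pm\frac h{20}F_1'(p_1),\qquad\text{where}\quad \bar b:=\tfrac14F_1(p_1)+\tfrac34F_2(p_2)-\frac{h^2}{40}e .$$

The *support* consists of all frames, all marked points and all probes $b^\sigma$. It lies in the interior of $X$. The first coordinate is $\pm2$ on frames, $-1$ on probes and $\tau$ at $a$. So the only nonzero labels are the values $\psi(\tau)>0$ at the marked points. All coordinates of marked points are positive, which gives (C1).

**Lemma 2:**
There is an absolute constant $C_0\ge1$ such that for every site:

1. Some affine function with coefficient vector of norm at most $C_0$ equals $\eta/2$ at $a$ and is at most $-\eta/2$ on the rest of the support.
2. If $\ell\not\equiv0$ is affine, $\ell\le0$ on $Z$ and $\ell(a)\ge0$, then every other marked point $a'$ satisfies $\ell(a')+\ell(a)<0$, and
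$$\ell(\bar b)>\frac{h^2}{100\eta}\,\ell(a).$$

*Proof.* 1. Take $\mu=1$ and
$$\varphi_1(q)=-(q-p_1)^2-\frac{\sigma h}2(q-p_1),\qquad \varphi_i(q)=-(q-p_i)^2\quad(i\ge2).$$
Every frame parameter $q$ on the first parabola has $q=p_1$ or $|q-p_1|\ge h$. Hence $\varphi_i(q)\le-\frac12(q-p_i)^2$ at all frame points. Also $\ell(a)=\eta$ and $\ell(b^\sigma)=0$. Any other marked point has $\ell(a')\le-\frac1{24}(2h')^2+\eta'<0$.

For any other probe $b'$, put $t:=\max(|p_1-p_1'|,|p_2-p_2'|)\ge2\max(h,h')$. Then
$$\ell(b')\le-\frac{t^2}8+\frac{h'}{20}\Big(2t+\frac h2\Big)+\frac{h'^2}{40}\le-\frac{t^2}{16}.$$
So $\ell-\eta/2$ has the required values. Its coefficients are bounded because those of the $\varphi_i$ are.

2. We have $0\le\ell(a)=\sum_i\alpha_i\varphi_i(p_i)+\mu\eta$ and all $\varphi_i(p_i)\le0$, so $\mu\ge0$. If $\mu=0$, each $\varphi_i$ is affine, zero at $p_i$ and nonpositive at $p_i\pm h$. This would give $\ell\equiv0$. So we may scale to $\mu=1$.

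Then $\ell(a)\le\eta$ and $\varphi_i(p_i)\ge-12\eta$. From $\varphi_i(p_i\pm h)\le0$ we get $|\varphi_i'(p_i)|\le h+12\eta/h\le\frac32h$. It follows that $\varphi_i(p_i+t)\le-t^2/4$ for $|t|\ge2h$. Hence
$$\ell(a')+\ell(a)\le-\frac{\max(h,h')^2}{12}+\eta'+\eta<0,\qquad \ell(\bar b)\ge\frac{h^2}{40}-12\eta>\frac{h^2}{100}.\qquad\square$$

Number the sites $j=1,2,\dots$, and let numbers $\omega_j\in(0,1]$ and $R_j'>0$ be given. Put $Y_j=\psi(\tau_j)$ and $\gamma_j=\eta_j/(4C_0)$. Choose $\tau_1,\eta_1,\tau_2,\eta_2,\dots$ in this order so that
$$\frac{h_j^2Y_j}{100\eta_j}>R_j',\qquad Y_{j+1}<\frac{\omega_j\gamma_jY_j}{400\Lambda^2}. \tag{6}$$
This is possible because $\psi(\tau)\to0$ as $\tau\to0$. The choice does not depend on the sides.

**Lemma 3:**
Take a sample from the support. Suppose that for each sampled $a_j$, all points of $Z_j\cup\{a_j\}$ have frequency at least $\omega_j$. Then every growing rule reaches zero training error in at most $K$ steps, and for each sampled $a_j$
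$$f_K(b_j^++\zeta)+f_K(b_j^--\zeta)\ge2R_j'\qquad\text{for all }\zeta\in\mathbb R^D. \tag{7}$$

Suppose in addition that the family is finite, $\psi$ is a bump function, $\omega_j=1/K$, and no marked point is sampled twice. Then the conclusion still holds if each sample point is moved by less than some $\varrho>0$ and relabeled by $f^*$. The radius $\varrho$ does not depend on the sample or the sides.

*Proof.* Lemma 2 gives (C2) and (C3). Condition (C5) follows from (6), also for the subsequence of sampled marked points. By Lemma 1, every complete run has positive output weights and contains a neuron with $\ell(a_j)=Y_j$ and $\ell\le0$ on $Z_j$. By Lemma 2 and (6), $\ell(\bar b_j)>R_j'$. The output is at least $\ell$ everywhere, which gives (7). Averaging preserves (7).

For the second part, we check that the conditions used are open. This is clear for (C1), (C2) and (6), and the labels near frames and probes are still zero. Suppose part 2 of Lemma 2 failed for arbitrarily small perturbations of $Z$, $a$ and $a'$. Normalize the offending functions $\ell$ and pass to a convergent subsequence. The limit contradicts one of the strict inequalities in that lemma. There are finitely many sites and choices of sides, so one $\varrho$ works for all. $\square$

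### 7.3 Proof of theorem 1

Take $m=2$ for (a) and $m=4$ for (b). Put $n=\lfloor\sqrt{K/2}\rfloor$, $n'=\lceil K^{2/3}\rceil$ and $h=1/(2n')$. The sites are all $p\in\{h,3h,\dots,(2n'-1)h\}^m$ for which $p_1$ and $p_2$ are among the first $n$ values. Use $\omega_j=1/K$ and $R_j'=R$.

There are $O(K^{2/3})$ frame points, $n^2n'^{\,m-2}$ marked points and $n^2$ probes. Spread mass $\frac1{10}$ evenly over the frame points, $\frac9{20}$ over the marked points and $\frac9{20}$ over the probes. For (b), replace the points by disjoint balls of radius less than $\varrho$, with volumes proportional to the masses.

Choose the $n^2$ sides independently and uniformly. Generate the sample by drawing names of support points, and offsets within the balls, independently of the sides. Call a pair $(p_1,p_2)$ *exposed* if one of its marked points is sampled and its probe is not. The following events have probability tending to 1 as $K\to\infty$, uniformly in $R$.

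- Every frame point is sampled, since each has expected count at least $cK^{1/3}$.
- In case (b) no marked point is sampled twice, since $K^2/(nn')^2\to0$.
- At least $0.24\,n^2$ pairs are exposed.

For the last event put $q=9/(20n^2)$. A pair is exposed with probability $(1-q)^K-(1-2q)^K$, which tends to $e^{-0.9}-e^{-1.8}>0.241$. Changing one sample point changes the number of exposed pairs by at most 2, so McDiarmid's inequality applies.

On these events Lemma 3 holds. Condition on the names, the offsets and the sides of all sampled probes. This fixes $f_K$, while the sides of the exposed pairs remain independent and uniform.

For an exposed pair, let $\beta^\pm$ be the fraction of the ball (or point) at $b^\pm$ on which $f_K\ge R$. By (7), $\beta^++\beta^-\ge1$. By Hoeffding's inequality, the sum of $\beta^\sigma$ over the exposed pairs is at least $0.115\,n^2$ with probability tending to 1. Since $f^*=0$ on the probes, the error is then at least $R$ on a set of mass at least $0.45\cdot0.115>\frac1{20}$.

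This holds with probability tending to 1 over the sides and the sample together. So some fixed choice of sides does at least as well.

For (b), finally join the balls by thin tubes inside $X$ to get a connected open set with smooth boundary. The added volume can be arbitrarily small. The law of the sample and the mass of the bad set then change arbitrarily little. $\square$

### 7.4 Proof of theorem 2

Take $m=2$ and the sites $(2^{-j},2^{-j})$ with $h_j=2^{-j}/4$, for $j\ge1$. Give mass $cj^{-2}$ to each point of $Z_j$, mass $cj^{-4}$ to $a_j$ and mass $c2^{-j}$ to the probe, where $c<1$ normalizes the total. Use
$$\omega_j=cj^{-5}/2,\qquad R_j'=c^{-1}2^j\max\{R_K:\ K\le(2j)^5\}.$$
Choose the sides independently and uniformly. By Borel–Cantelli, almost surely the following hold for all large $K$.

- Every sampled $a_j$ has $j\le K^{2/5}$. Indeed, the $k$-th sample point is an $a_j$ with $j>k^{2/5}$ with probability $O(k^{-6/5})$.
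- Every point of mass at least $cK^{-4/5}$ has frequency at least half its mass. This follows from Chernoff's bound and a union bound.
- No probe with $j\ge K^{1/5}/2$ is sampled.

The second statement covers the frames of all sampled marked points, and the $a_j$ with $j\le K^{1/5}$. A sampled $a_j$ with larger $j$ has frequency at least $1/K\ge j^{-5}$. So Lemma 3 applies.

For each $j\in[K^{1/5}/2,K^{1/5}]$, the point $a_j$ is sampled and its probe is not. Given the first $K$ sample points, the sides of these sites are independent and uniform. By (7), the conditional probability that $f_K<R_j'$ at all their probes is at most $2^{1-K^{1/5}/2}$. This is summable in $K$.

So almost surely, for all large $K$, one of these probes contributes at least $c2^{-j}R_j'\ge R_K$ to the error. By Fubini's theorem the conclusion holds for almost every fixed choice of sides. $\square$

### 7.5 Proof of theorem 3

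Let $x^*=(\frac12,0,\dots,0)$, and let $e$ be the last unit vector. In the hyperplane $x^{(D)}=0$, choose a $(D-1)$-simplex in the interior of $X$ that has $x^*$ in its relative interior and vertices with $x^{(1)}=\pm2$. For a small fixed $\varepsilon>0$ consider the following event, which has positive probability.

- The points $x_1,\dots,x_D$ lie within $\varepsilon$ of the respective vertices.
- The first $D-1$ coordinates of $a:=x_{D+1}$ are within $\varepsilon$ of those of $x^*$, and $a+\eta e$ lies on the hyperplane through $x_1,\dots,x_D$ for some $\eta\in(0,\varepsilon)$.
- All other sample points have $x^{(1)}<0$ and $x^{(D)}>1$.

Then $a$ is the only marked point, and that hyperplane separates it from the rest. By Lemma 1 with $N=1$ and $Z_1=\emptyset$, the output is convex and fits the data.

For $b$ within $\varepsilon$ of $x^*-e$, the point $a$ is a convex combination of $x_1,\dots,x_D$ and $b$, with weight at most $2\eta$ on $b$. Hence $f_K(b)\ge f^*(a)/(2\eta)\ge c/\eta$. Given the event, $\eta$ is uniform on $(0,\varepsilon)$, so $1/\eta$ has infinite expectation. $\square$

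## 8 Appendix B: Proof of theorem 4

### 8.1 The upper bound

Along a convergent solution of (1), $\dot\theta$ tends to zero on a sequence of times. So at the limit every nonzero neuron has $\vec d_i=0$ for some admissible $\chi_{ik}$.

The *sector* of $\vec w$ is the sign vector $\kappa=(\mathrm{sign}\langle\vec w,\vec x_k\rangle)_k$. Define
$$E_\kappa:=\big\{(1_{\kappa_k>0}\langle\vec v,\vec x_k\rangle)_k:\ \vec v\perp\vec x_k\text{ whenever }\kappa_k=0\big\}\subseteq\mathbb R^K .$$
Let $E$ be the sum of the $E_\kappa$ over the sectors of the nonzero neurons. The vector of predictions lies in $E$, and the equations $\vec d_i=0$ give $r\perp E$. So the predictions are the orthogonal projection of $y$ onto $E$.

There are at most $\sum_{i\le d}2^i\binom Ki\le(2K+1)^d$ sectors, and $E$ is a sum of at most $K$ of the $E_\kappa$. Thus the loss after a step has at most $(2K+1)^{dK}$ possible values. Each step strictly lowers the loss. Since the set of values is finite, this remains true as $\lambda\to0$. The upper bound follows.

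### 8.2 A doubling sequence of caps

Let $D=2$ and $n=\lfloor K/13\rfloor$. For an interval $I=(\alpha,\beta)$ put
$$\ell_I(s,t):=(\alpha+\beta)s-\alpha\beta-t .$$
Inside the region $\Omega=\{t>s^2\}$, call $\{\ell_I>0\}$ the *cap* of $I$ and $\{\ell_I=0\}$ its *chord*. We use the intervals $U_i=(-i,3i+2)$ and $V_i=(3i,3i+1)$ for $1\le i\le n$.

Any two of these intervals are disjoint or strictly nested. The same holds for their caps, and their chords are disjoint. The cap $U_i$ contains $V_j$ for $j\le i$ and is disjoint from $V_j$ for $j>i$. Number the caps $1,\dots,2n$ in the order $U_1,V_1,U_2,V_2,\dots$.

Let $S$ be a set of pairwise disjoint caps. A *move* adds a cap $j\notin S$ and removes the members of $S$ that meet it. It is allowed if all removed caps have numbers less than $j$. Define $\Sigma_0$ to be empty and
$$\Sigma_i:=(\Sigma_{i-1},\ U_i,\ V_i,\ \Sigma_{i-1}).$$

By induction, $\Sigma_i$ is an allowed sequence from any $S\subseteq\{V_j:j>i\}$ to $S\cup\{V_1,\dots,V_i\}$. Indeed, adding $U_i$ removes $V_1,\dots,V_{i-1}$, and adding $V_i$ removes $U_i$. The length of $\Sigma_n$ is $2^{n+1}-2\ge2^n$. It remains to realize each allowed move as one step.

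### 8.3 The training data

Let $\vec u_j\in\mathbb S$ be the normalized coefficient vector of the function $\ell_I$ for cap $j$. Put $\vec\nu=(0,-1,0)$ and $\nu_j:=\langle\vec u_j,\vec\nu\rangle>0$. The data depend on numbers $c_j>0$ and $\delta>0$.

- In each cap $V_i$, place one point with label zero.
- On each chord $j$, choose two distinct centers. At each center $\xi$, place the three points $\vec\xi+\delta\vec\nu,\ \vec\xi,\ \vec\xi-\delta\vec\nu$, with labels $\frac{Kc_j}{2\delta\nu_j}(1,-2,1)$.
- Place the remaining $K-13n$ points above all the lines $\ell_I=0$, with label zero.

Let $Q_{ij}:=\langle\rho(\langle\vec u_i,\cdot\rangle),\rho(\langle\vec u_j,\cdot\rangle)\rangle_K$. For small $\delta$ all triples lie in $\Omega$, so $Q_{ij}=0$ for disjoint caps. Caps that meet, including the case $i=j$, share a point of the first kind. For them $q\le Q_{ij}\le\bar q$, with positive constants independent of $\delta$ and the $c_j$.

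Fix $c_j=\Gamma^j$ with $\Gamma>1+\bar q/q$. All constants below are independent of $\delta$, which we choose last.

Consider $\vec u\in\mathbb S$ close to $\vec u_j$. A triple on another chord lies on one side of the kink, so its labels cancel in both $G$ and $\vec d$. The two centers on chord $j$ span $\vec u_j^{\perp}$, so
$$H_j(\vec u):=\frac{c_j}{2\nu_j}\sum_{\xi}|\langle\vec u,\vec\xi\rangle|\ \ge\ c\,|\vec u-\vec u_j| ,$$
where the sum runs over these two centers. For such $\vec u$,
$$G(\vec u)=\frac{c_j}{\nu_j}\langle\vec u,\vec\nu\rangle-\frac{H_j(\vec u)}\delta-\big\langle f,\rho(\langle\vec u,\cdot\rangle)\big\rangle_K . \tag{8}$$

Call a network *aligned* if its nonzero neurons are $\vec w_j=\sqrt{z_j}\,\vec u_j$, $w_j'=\sqrt{z_j}$, for distinct $j$. Put $z_j=0$ for the other caps. Then
$$L=\tfrac12\|y\|_K^2-\sum_jc_jz_j+\tfrac12z^TQz .$$
During a run $L\le\frac12\|y\|_K^2$, and $z^TQz\ge q|z|^2$. So aligned networks in a run satisfy $\|f\|_K\le B$, with $B$ independent of $\delta$.

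**Lemma 4:**
Let $\delta$ be small enough. For an aligned network in a run, every $\vec u_j$ is a strict local maximum of $G$. Every solution of (1) stays aligned and satisfies
$$\dot z_j=2z_j\big(c_j-(Qz)_j\big). \tag{9}$$

*Proof.* The first and last terms of (8) are Lipschitz with constants independent of $\delta$. This proves the first claim.

Let $T$ be a time up to which the solution is aligned. For a short time after $T$, we have $\|f\|_K\le B+1$, and the direction $\vec u$ of neuron $j$ is close to $\vec u_j$. By (1),
$$\frac d{dt}\langle\vec u,\vec u_j\rangle=\langle\vec d_j,\vec v\rangle,\qquad \vec v:=\vec u_j-\langle\vec u,\vec u_j\rangle\vec u,\qquad|\vec v|\le|\vec u-\vec u_j| .$$
The labels contribute
$$\frac{c_j}{\nu_j}\vec\nu+\frac{c_j}{2\delta\nu_j}\sum_\xi(1-2\chi_\xi)\vec\xi$$
to $\vec d_j$. We have $\langle\vec\xi,\vec u_j\rangle=0$ and $(1-2\chi_\xi)\langle\vec u,\vec\xi\rangle=-|\langle\vec u,\vec\xi\rangle|$. Therefore, for small $\delta$,
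$$\langle\vec d_j,\vec v\rangle\ge\langle\vec u,\vec u_j\rangle\frac{H_j(\vec u)}\delta-C|\vec u-\vec u_j|\ge0 .$$
So $\vec u$ cannot leave $\vec u_j$, and the solution stays aligned. Finally, (1) gives $\dot z_j=2z_jG(\vec u_j)$, which is (9). $\square$

### 8.4 Each move is one step

Represent a set $S$ of disjoint caps by the aligned network with $z_i=c_i/Q_{ii}$ for $i\in S$ and $z_i=0$ otherwise. Suppose that adding $j$ is an allowed move from $S$ to $S'$. Then
$$G(\vec u_j)\ge c_j-\frac{\bar q}q\sum_{i<j}c_i>0 .$$
By Lemma 4, $\vec u_j$ is extremal, and the new neuron has positive output weight.

Let $z^*$ represent $S'$. For $i\in S'$ we have $c_i-(Qz^*)_i=0$. For a removed cap $i$ we have $c_i-(Qz^*)_i\le c_i-qc_j/\bar q<0$.

Equation (9) is a Lotka–Volterra system, and we use its standard Lyapunov function
$$W:=\sum_{i\in S\cup\{j\}}z_i-\sum_{i\in S'}z_i^*\log z_i .$$
It has compact sublevel sets, and
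$$\tfrac12\dot W=-(z-z^*)^TQ(z-z^*)+\sum_{i\in S\setminus S'}z_i\big(c_i-(Qz^*)_i\big).$$
Both terms are nonpositive. Since $Q$ is diagonal and positive on $S'$, they vanish together only at $z=z^*$. Hence $z\to z^*$, independently of $\lambda$. The removed neurons are zero at the end of the step and stay zero afterwards.

So $\Sigma_n$ is a run with at least $2^n$ steps. For $D>2$, place the same data in a coordinate plane. The weights stay in the span of the data, and a strict local maximum of $G$ with positive value remains one on the larger sphere. $\square$
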